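\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lth}{\underline\theta}
\newcommand{\uth}{\overline\theta}
\newcommand{\lr}{\underline\rho}
\newcommand{\ur}{\overline\rho}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A comparison principle for competitive markets\\ with common values and multidimensional types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study perfect competition when a buyer's hidden, multidimensional type enters the seller's cost. Contracts have $n$ characteristics, and buyers have $n$ linear valuations and a coefficient of risk aversion. Among buyers with the same marginal valuation, the more risk averse are assumed to be no costlier. Under a condition at the boundary of the convex type space, we prove a comparison principle for prices. It implies that each positive continuous density of types admits at most one equilibrium without bunching. When $n=1$ and cost curves are single-peaked (and suitably monotone at the extreme contracts), the equilibrium is unique outright. We deduce uniqueness and monotone comparative statics in the mean-variance Rothschild--Stiglitz model with hidden risk and hidden risk aversion, for two explicit classes of densities. For some other smooth densities, every competitive equilibrium of that model exhibits bunching.
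\end{abstract}

\section{Introduction}

In markets for insurance and credit, the cost of supplying a contract depends on who buys it. When buyers differ in a single hidden characteristic, competition in such markets has been understood since \citet{RS} and \citet{Riley}: types separate, and prices solve a first order differential equation. Actual buyers differ in several respects at once. Risk aversion, in particular, varies widely among people who face similar risks \citep{CE}. A given contract is then bought both by high risks who are nearly risk neutral and by cautious low risks. Its cost depends on the proportions in which they mix, and these proportions depend on the prices of all other contracts.

With \emph{private values}, where the seller's cost does not depend on the buyer's type, \citet{CMP} analyze multidimensional competition as a matching problem. Equilibria maximize total surplus, so optimal transport yields uniqueness and purity. They show that the bunching found by \citet{RC} under monopoly disappears under competition. They also stress that the link with matching breaks down under \emph{common values}, and give insurance as their example.

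The purpose of this paper is to provide a substitute for that link. We work with the equilibria of \citet{AG}, who build on \citet{DG} and prove existence in great generality. Uniqueness is another matter. With two contracts their model contains the lemons market, which can have several equilibria, and \citet{GS} find a continuum of equilibria in an asset market with two-dimensional types. For insurance with hidden risk and hidden risk aversion, \citet{Smart} and \citet{Wambach} study finitely many types. The closest work to ours is that of \citet{FGM}. They consider a continuum of types, characterize equilibria when the dispersion of risk aversion is small, and derive comparative statics from expansions in that dispersion. To our knowledge, uniqueness has remained open in their model, even for small dispersion.

Our main observation is that the zero profit condition obeys a maximum principle when types have one more dimension than contracts. Take two price schedules, and consider the contract at which the first exceeds the second by the most. Passing from the second schedule to the first drives away those buyers of this contract who are most willing to substitute, namely the least risk averse. Since all its buyers share a marginal valuation, those who leave are the worst risks. The dearer schedule thus faces the cheaper pool, so both cannot break even.

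Theorem \ref{T:comparison} turns this into a proof, for contracts of any dimension and any positive continuous density on a convex set of types. Utility is linear in type, and costs satisfy the monotonicity and boundary condition (A) below. No smoothness of prices and no nestedness is assumed. The theorem implies that an equilibrium without bunching has the highest prices of all equilibria, so there is at most one. Its proof combines a version of the nonlocal Jacobian formula of \citet{MP} with devices from the theory of viscosity solutions due to \citet{Jensen} and \citet{Soner}.

When contracts are one-dimensional we can control bunching. The equilibrium is then unique whenever cost curves are single-peaked, and suitably monotone at the two extreme contracts (Theorem \ref{T:peaked}).

Lastly, we turn to mean-variance insurance, where Theorem \ref{T:insurance} gives uniqueness for two classes of densities. The first requires that selection be adverse and that the dispersion of risk aversion obey an explicit bound. It contains every positive $C^1$ density restricted to a sufficiently narrow range of risk aversions. In this class the equilibrium is nested in the sense of \citet{CMP}, and prices solve a second order differential equation. The second class is defined by inequalities on the density and allows any dispersion; it contains the uniform density on every rectangle. In both classes, prices are weakly higher than for any population which is safer in the likelihood ratio order. Some restriction on the density is needed to exclude bunching: we give smooth densities for which every equilibrium has an atom. Under common values, therefore, multidimensional types can produce bunching without any market power.

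\section{Competition under common values: basic properties}

\subsection{The model}

Types $x\in X\subset\R^m$ and contracts $z\in Z\subset\R^n$ range over compact convex sets with nonempty interiors. Types are distributed according to an absolutely continuous probability measure $\mu$ with support $X$. Type $x$ obtains utility $b(x,z)-P(z)$ from contract $z$ and costs its seller $c(x,z)$, where $b$ is Lipschitz and $c$ is continuous. Given $P\in C(Z)$, set
\[
u(x)=\max_{z\in Z}\,[b(x,z)-P(z)].
\]
Let $\mathcal D(x)$ be the set of maximizers, and let $Q(z)=\{x\in X\mid z\in\mathcal D(x)\}$ be the \emph{pool} of $z$. The correspondence $\mathcal D$ has closed graph.

\begin{definition}[Equilibrium]\label{D:eq}
An \emph{equilibrium} consists of $P\in C(Z)$ and a probability measure $\alpha$ on $X\times Z$, with first marginal $\mu$, such that
\begin{itemize}
\item[(E1)] $z\in\mathcal D(x)$ for $\alpha$-a.e.\ $(x,z)$;
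\item[(E2)] $\E_\alpha[c(x,z)-P(z)\mid z]=0$;
\item[(E3)] for every $z\in Z$ there is $x\in Q(z)$ with $c(x,z)\ge P(z)$.
\end{itemize}
We denote the second marginal of $\alpha$ by $\nu$.
\end{definition}

Condition (E3) disciplines untraded contracts. Each is priced so that some type is just willing to buy it, and selling it to that type would not be profitable.

This definition covers the equilibria of \citet{AG}, in which costs and prices are nonnegative. By their Proposition 1, such an equilibrium $(P^*,\alpha)$ has continuous prices, satisfies (E1) and (E2), and satisfies (E3) wherever $P^*>0$. Put $P(z)=\max_{x\in X}[b(x,z)-u(x)]\le P^*(z)$. Then $P=P^*$ on $\spt\nu$ and on $\{P^*>0\}$, and elsewhere $P\le0\le c$. So $(P,\alpha)$ satisfies Definition \ref{D:eq}, and $P^*=\max\{P,0\}$. Uniqueness in our sense therefore implies uniqueness in theirs.

\begin{proposition}[Existence]\label{P:exist}
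An equilibrium exists.
\end{proposition}

This is essentially their Theorem 1. A short proof is given in Appendix \ref{A:exist}.

\begin{definition}[Bunching and balance]
An equilibrium has \emph{no bunching} if the marginal valuation $D_zb(x,z)$ is $\alpha$-a.s.\ a function of $z$. It is \emph{balanced} if
\[
\E_\alpha[c(x,z)-P(z)\mid z,\ D_zb(x,z)]=0 .
\]
\end{definition}

An equilibrium without bunching is balanced. When $m>n$, a continuum of types typically shares each contract even without bunching, and these types subsidize one another.

\subsection{Equal dimensions}

We begin with the preferences of \citet{RC}, for which the comparison argument is elementary. Separation with multidimensional signals has been studied, under other hypotheses and solution concepts, by \citet{QR} and \citet{Engers}.

\begin{theorem}[Uniqueness in equal dimensions]\label{T:equal}
Let $m=n$ and $b(x,z)=x\cdot z$. Assume each $c(\cdot,z)$ is quasiconcave, and that $c(x',z)\ge c(x,z)$ whenever $x'-x$ is an outward normal to $Z$ at $z$. Then the equilibrium is unique, almost every type pays its own cost, and $P$ depends on $\mu$ only through $X$.
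\end{theorem}

\begin{proof}
By (E3), $P$ is convex, and at interior points of differentiability $DP(z)\in X$ and $c(DP(z),z)\ge P(z)$. Each subgradient of $P$ at $z$ is a convex combination of limits of gradients plus an outward normal \citep[Theorem 25.6]{Rock}. Hence $c(\cdot,z)\ge P(z)$ on $Q(z)$, and (E2) forces equality $\alpha$-a.e. Since $\spt\mu=X$ and $\mathcal D$ has closed graph,
\begin{equation}\label{own}
c(x,z)=P(z)\quad\text{whenever } x\in X \text{ and } \mathcal D(x)=\{z\}.
\end{equation}
The convex function $u$ is differentiable a.e., so $\mathcal D(x)$ is a singleton a.e. Thus $P$ determines $\alpha$, and \eqref{own} shows $P$ is an equilibrium price for every admissible $\mu$.

Let $P_1,P_2$ be equilibrium prices. Fix $x^\circ\in\inte X$ and $0<\eps\ll\tau\ll1$, and let $\hat z$ maximize $(1-\tau)P_1(z)+\tau x^\circ\cdot z+\eps|z|^2-P_2(z)$. Take $x\in Q_1(\hat z)$ as in (E3). Then $x'=(1-\tau)x+\tau x^\circ+2\eps\hat z$ lies in $X$, and
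\[
P_2(z)-P_2(\hat z)\ge x'\cdot(z-\hat z)+\eps|z-\hat z|^2 .
\]
By \eqref{own}, $P_1(\hat z)-P_2(\hat z)\le c(x,\hat z)-c(x',\hat z)$. Letting $\tau\to0$ gives $P_1\le P_2$, and we conclude by symmetry.
\end{proof}

For instance, let $x$ be the vector of expected losses from $n$ perils and $z\in[0,1]^n$ the vector of coverage rates. Let the cost be $x\cdot z$ and the utility $x\cdot z-V(z)$, with a continuous risk premium $V$ common to all buyers. The theorem applies after adding $V$ to both price and cost.

\section{Competition with unequal dimensions}\label{S:unequal}

From now on $m=n+1$, types are written $x=(\theta,\rho)\in\R^n\times\R$, and
\[
b(x,z)=\theta\cdot z-\rho V(z).
\]
Here $V$ is $C^2$ near $Z$ with $D^2V>0$, and we call $\rho$ the buyer's risk aversion. We assume $\mu$ has a density $f$ which is continuous and positive on $X$. We define $u$ and $\mathcal D$ on all of $\R^{n+1}$. As before, $\mathcal D(x)$ is a singleton a.e., so $P$ determines $\alpha$.

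\subsection{Potential and actual indifference sets}

The types with marginal valuation $p$ at $z$ form the potential indifference set of \citet{CMP},
\[
X(z,p)=\{(\theta,\rho)\in X\mid \theta=p+\rho DV(z)\}.
\]
It is a chord of $X$ with direction $d(z)=(DV(z),1)$. We parametrize it by $\rho$, and call the endpoint with the largest $\rho$ its \emph{top}. By convexity, both endpoints vary continuously near any $(z,p)$ whose chord meets $\inte X$. Our standing assumption on costs is the following.
\begin{itemize}
\item[(A)] On each chord $X(z,p)$, the cost $c(\cdot,z)$ is nonincreasing in $\rho$. It is constant if the chord is contained in $\partial X$.
\end{itemize}
The second clause is vacuous when $X$ is strictly convex. We repeatedly combine (A) with a standard fact.
\begin{itemize}
\item[(LR)] If two weights on an interval have nondecreasing ratio $w_1/w_2$, then the $w_1$-average of a nonincreasing function is at most its $w_2$-average.
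\end{itemize}

Let $\beta(z',z)=V(z')-V(z)-DV(z)\cdot(z'-z)$, which is comparable to $|z'-z|^2$. Contract $z$ is optimal for $(p+\rho DV(z),\rho)$ if and only if
\begin{equation}\label{opt}
P(z')-P(z)-p\cdot(z'-z)\ge-\rho\,\beta(z',z)\qquad\text{for all } z'\in Z.
\end{equation}
In particular,
\begin{equation}\label{up}
z\in\mathcal D(x)\ \text{ and }\ t>0\quad\Longrightarrow\quad\mathcal D(x+t\,d(z))=\{z\}.
\end{equation}
So the types on a chord who actually demand $z$ form a segment ending at its top, if there are any. The lower end of this segment may depend on the prices of distant contracts.

\subsection{The price equation}

Fix an equilibrium. Let $\ur=\max_X\rho$ and fix $R>\max\{\ur,0\}$. Condition (E3) gives
\begin{equation}\label{env}
P(z)=\max_{x\in X}\,[b(x,z)-u(x)].
\end{equation}
Hence $P$ is Lipschitz, $P+\ur V$ is convex, and $G=P+RV$ is uniformly convex. Its Legendre transform $\phi(y)=\max_{z\in Z}[y\cdot z-G(z)]$ therefore has a Lipschitz gradient $\zeta=D\phi$. Note that $\zeta(y)$ is the choice of the fictitious type $(y,R)$. We use these types to label the indifference sets. Put
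\begin{gather*}
\Psi(y,\rho)=\big(y-(R-\rho)DV(\zeta(y)),\ \rho\big),\\
I(y)=\{\rho\mid\Psi(y,\rho)\in Q(\zeta(y))\}.
\end{gather*}
Then $I(y)$ is empty or a compact interval ending at the top of its chord.

Suppose $\zeta$ is differentiable at $y$, and let $z=\zeta(y)$ and $H=D^2V(z)$. Define
\[
M(y)=H^{1/2}D^2\phi(y)H^{1/2}\ge0,\qquad w_y(\rho)=\det\big(\mathrm{Id}-(R-\rho)M(y)\big).
\]
If $\rho\in I(y)$, then \eqref{opt} reads $G(z')-G(z)-y\cdot(z'-z)\ge(R-\rho)\beta(z',z)$. Taking Legendre transforms gives $(R-\rho)M(y)\le\mathrm{Id}$. So $w_y$ is nondecreasing on $I(y)$, and positive except possibly at the lower endpoint. Let
\[
K(y)=\frac{\int_{I(y)}c(\Psi(y,\rho),z)\,f(\Psi(y,\rho))\,w_y(\rho)\,d\rho}{\int_{I(y)}f(\Psi(y,\rho))\,w_y(\rho)\,d\rho}.
\]
Here and below, an average over a single point means the value at that point.

\begin{lemma}[Price equation]\label{L:price}
{\rm(a)} For a.e.\ $z\in Z$, the average $K(DG(z))$ is defined and $P(z)\le K(DG(z))$.

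{\rm(b)} If the equilibrium is balanced, then $P(\zeta(y))=K(y)$ for a.e.\ $y$ such that $I(y)$ has positive length.
\end{lemma}

\begin{proof}
By \eqref{up}, the preimages of $x\in X$ under $\Psi$ in the compact set $\{(y,\rho)\mid\rho\in I(y)\}$ correspond bijectively to the elements $z$ of $\mathcal D(x)$, through $y=D_zb(x,z)+R\,DV(z)$. Almost every $x$ thus has exactly one. The map $\Psi$ is locally Lipschitz, with Jacobian $w_y(\rho)$. For bounded Borel $\chi$, the area formula yields
\[
\int\chi(y)\,(c-P)\,d\alpha=\int\chi(y)\int_{I(y)}\big(c(\Psi,\zeta)-P(\zeta)\big)f(\Psi)\,w_y\,d\rho\,dy .
\]
In a balanced equilibrium the left side vanishes, which proves (b).

Let $Z'$ be the set of interior points where $G$ is differentiable. On $\zeta^{-1}(Z')$ we have $y=DG(\zeta(y))$, so $y$ is a function of the contract. Hence (E2) gives $P(\zeta(y))=K(y)$ for a.e.\ $y\in\zeta^{-1}(Z')$ with $I(y)$ of positive length. For every $y\in\zeta^{-1}(Z')$, the interval $I(y)$ parametrizes the whole pool $Q(\zeta(y))$. By (E3) it is nonempty, and $P(\zeta(y))\le K(y)$ if it is a point. Since $\zeta$ maps null sets to null sets, (a) follows.
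\end{proof}

Where $P$ is twice differentiable, $w_y(\rho)$ is proportional to $\det(D^2P+\rho D^2V)$. The denominator of $K$ is then proportional to the nonlocal Monge--Amp\`ere operator of \citet{MP}, and the price equals a quotient of two such operators.

\subsection{The comparison principle}

\begin{theorem}[Comparison of equilibrium prices]\label{T:comparison}
Consider two markets with the same $X$, $Z$ and $V$, with positive continuous densities $f_1,f_2$, and with costs $c_1\le c_2$ satisfying {\rm(A)}. Assume $f_2/f_1$ is nonincreasing in $\rho$ along every chord $X(z,p)$. If $(P_1,\alpha_1)$ is any equilibrium of the first market and $(P_2,\alpha_2)$ is a balanced equilibrium of the second, then
\[
P_1\le P_2\quad\text{on } Z .
\]
In particular, a market satisfying {\rm(A)} has at most one balanced equilibrium, and hence at most one equilibrium without bunching.
\end{theorem}

\begin{proof}
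Suppose $\Delta=\max(P_1-P_2)>0$. Lemma \ref{L:price} need not apply at a maximum point, which may be untraded, a kink, or on $\partial Z$. We perturb the problem to avoid these possibilities.

\emph{Step 1: the perturbation.} Fix $x^\circ=(\theta^\circ,\rho^\circ)\in\inte X$ and $z^\circ\in\inte Z$. Let $\tau>0$ be small, and let $\eps\in(0,\tau)$ be sufficiently small in terms of $\tau$. Set
\[
P^\tau=(1-\tau)P_1+\tau b(x^\circ,\cdot),\qquad Tz=(1-\eps)z+\eps z^\circ,\qquad r=\tfrac\eps2\operatorname{dist}(z^\circ,\partial Z).
\]
For $\xi,\xi'\in\R^n$ of length at most $\eps$, let $(\eta,z_2)$ maximize
\[
P^\tau(Tz+\eta)-P_2(z)-\Lambda|\eta|^2+\xi\cdot z+\xi'\cdot\eta
\]
over $|\eta|\le r$ and $z\in Z$. We fix $\Lambda$ so large that always $|\eta|\le r/2$. The point $z_1=Tz_2+\eta$ is interior to $Z$, and $|z_1-z_2|=O(\eps)$. Comparison with $\eta=0$ and a maximizer of $P_1-P_2$ gives
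\begin{equation}\label{gap}
P_1(z_1)-P_2(z_2)\ge\Delta-O(\tau).
\end{equation}

Varying $\eta$ shows that the convex function $G_1$ is touched from above at $z_1$, on a ball of radius $r/2$, by a paraboloid whose opening does not depend on $\xi,\xi'$. Let $S$ be the set of all points with this property. A convex function is differentiable on such a set, and its gradient is locally Lipschitz there. Put
\[
p_1=DP_1(z_1),\qquad p_2=(1-\eps)DP^\tau(z_1)+\xi,\qquad y_i=p_i+R\,DV(z_i),
\]
and $E_i(z)=P_i(z)-P_i(z_i)-p_i\cdot(z-z_i)$. For $z\in Z$ write $z'=Tz+\eta\in Z$, so that $z'-z_1=(1-\eps)(z-z_2)$. Maximality in $z$ gives
\begin{equation}\label{key}
E_2(z)\ge(1-\tau)E_1(z')-\tau\rho^\circ\beta(z',z_1).
\end{equation}
Since $D^2V$ is uniformly continuous and positive definite,
\begin{equation}\label{breg}
|\beta(z',z_1)-\beta(z,z_2)|\le\omega(\eps)\,\beta(z,z_2),\qquad\text{where } \omega(\eps)\to0 \text{ as } \eps\to0.
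\end{equation}

\emph{Step 2: the second pool almost contains the first.} By (E3), $I_1(y_1)$ is nonempty. Let $\rho\in I_1(y_1)$ and $x=\Psi_1(y_1,\rho)$. From \eqref{opt}, \eqref{key} and \eqref{breg} we get $E_2\ge-\rho'\beta(\cdot,z_2)$, where
\[
\rho'=(1-\tau)\rho+\tau\rho^\circ+\omega(\eps)\max_X|\rho|.
\]
So $z_2$ is optimal, at prices $P_2$, for $x'=(p_2+\rho'DV(z_2),\rho')$. This type is within $O(\eps+\omega(\eps))$ of $(1-\tau)x+\tau x^\circ$, whose distance from $\partial X$ is at least $\tau\operatorname{dist}(x^\circ,\partial X)$. Hence $x'\in\inte X$. By \eqref{up}, $\zeta_2(y_2)=z_2$, and $I_2(y_2)$ has positive length and contains $\rho'$.

\emph{Step 3: choice of $\xi$ and $\xi'$.} We can recover $(\xi,\xi')$ from $(z_1,y_2)$. Indeed $z_2=\zeta_2(y_2)$, and
\[
\xi=y_2-R\,DV(z_2)-(1-\eps)DP^\tau(z_1),\qquad \xi'=2\Lambda(z_1-Tz_2)-DP^\tau(z_1).
\]
These formulas define a locally Lipschitz map from $S\times\R^n$ to $\R^{2n}$, which takes null sets to null sets. For a.e.\ $(\xi,\xi')$, therefore, Lemma \ref{L:price}(a) applies at $z_1$ and Lemma \ref{L:price}(b) applies at $y_2$, with each $\zeta_i$ differentiable at $y_i$. For such a choice, \eqref{gap} yields
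\begin{equation}\label{Kgap}
K_1(y_1)-K_2(y_2)\ge\Delta-O(\tau).
\end{equation}

\emph{Step 4: second derivatives.} As $\rho^\circ<R$ and $\omega(\eps)\ll\tau$, inequalities \eqref{key} and \eqref{breg} give
\[
E_2(z)+R\beta(z,z_2)\ge(1-\tau)\big[E_1(z')+R\beta(z',z_1)\big].
\]
As a function of $z-z_i$, the quantity $E_i(z)+R\beta(z,z_i)$ has Legendre transform $h\mapsto\phi_i(y_i+h)-\phi_i(y_i)-z_i\cdot h$. Consequently
\begin{equation}\label{hess}
D^2\phi_2(y_2)\le(1-\tau)^{-1}(1-\eps)^{-2}D^2\phi_1(y_1).
\end{equation}

\emph{Step 5: the limit.} Let $\tau\to0$. Along a subsequence, both pairs $(z_i,p_i)$ converge to the same $(z,p)$, the matrices $M_i(y_i)$ converge to matrices $M_i$, and the intervals $I_i(y_i)$ converge to subintervals $J_i$ of the chord $X(z,p)$. Step 2 gives $J_1\subset J_2$, and \eqref{hess} gives $0\le M_2\le M_1$. We show $\limsup\,[K_1(y_1)-K_2(y_2)]\le0$, contradicting \eqref{Kgap}.

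If the chord lies in $\partial X$, this holds because $c_1\le c_2$ and both are constant on it. Otherwise $J_1$ and $J_2$ both end at its top. If $J_1$ is a point, then $K_1(y_1)$ tends to the minimum of $c_1$ on the chord, and the claim is again clear.

In the remaining case, $K_i(y_i)$ tends to the average of $c_i$ with weight $f_iw_i\mathbf 1_{J_i}$, where $w_i(\rho)=\det(\mathrm{Id}-(R-\rho)M_i)$. In the interior of $J_i$ we have $(R-\rho)M_i<\mathrm{Id}$, and
\[
\frac{d}{d\rho}\log w_i=\sum_{j=1}^n\frac{\lambda_j(M_i)}{1-(R-\rho)\lambda_j(M_i)},
\]
where the $\lambda_j$ are the ordered eigenvalues. Each term increases with $\lambda_j$, and $\lambda_j(M_2)\le\lambda_j(M_1)$. Thus $f_1w_1\mathbf 1_{J_1}/(f_2w_2)$ is nondecreasing in the interior of $J_2$. The claim follows from (A), (LR) and $c_1\le c_2$.
\end{proof}

\section{Two-to-one dimensional markets}

Now let $Z=[0,1]$. To obtain uniqueness among all equilibria, we look for conditions under which each of them is balanced.

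The pool $Q(z)$ is compact and convex. By \eqref{env} and the envelope theorem, its marginal valuations fill an interval $[p^-,p^+]$, with $p^-=P'(z-)$ if $z>0$ and $p^+=P'(z+)$ if $z<1$. Since $P+\ur V$ is convex, $p^-=p^+$ for all but countably many $z$. So \emph{bunching occurs exactly when $\nu$ has an atom.} For $p\in[p^-,p^+]$, let $k_z(p)$ be the $f$-average of $c(\cdot,z)$ over the segment $Q(z)\cap X(z,p)$.

\begin{lemma}[The edges of a pool are not profitable]\label{L:edge}
Assume {\rm(A)}. In any equilibrium, $k_z(p^+)\ge P(z)$ if $z<1$, and $k_z(p^-)\ge P(z)$ if $z>0$.
\end{lemma}

\begin{proof}
Take $z_j\downarrow z$ at which Lemma \ref{L:price}(a) holds, so that $P'(z_j)\to p^+$. Since $w_y$ is nondecreasing, (LR) shows that $P(z_j)$ is at most the $f$-average of $c(\cdot,z_j)$ over the segment $Q(z_j)$. A subsequence of these segments converges to a segment $J\subset Q(z)\cap X(z,p^+)$, and $P(z)$ is at most the $f$-average of $c(\cdot,z)$ over $J$. Either the chord lies in $\partial X$, or $J$ ends at its top. In both cases (A) bounds this average by $k_z(p^+)$. The argument for $p^-$ is the same.
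\end{proof}

Consider the buyers who prefer $z$ to one alternative $z'\in Z$ when $z$ costs $t$ more. Their \emph{cost curve} at $z$ assigns to $p$ the $f$-average of $c(\cdot,z)$ over
\[
\{x\in X(z,p)\mid b(x,z)-b(x,z')\ge t\},
\]
on the interval of $p$ for which this set is nonempty. These curves depend only on the primitives of the model. They are analogues of the marginal cost curves of \citet{EFC}: an increasing curve means adverse selection, and a decreasing one advantageous selection.

\begin{theorem}[Uniqueness for single-peaked cost curves]\label{T:peaked}
Let $Z=[0,1]$ and assume {\rm(A)}. Suppose all cost curves at $z$ are quasiconcave for $0<z<1$, nonincreasing for $z=0$, and nondecreasing for $z=1$. Then there is exactly one equilibrium, and it is balanced.
\end{theorem}

\begin{proof}
Fix an equilibrium and a contract $z$. Each constraint $b(x,z)-b(x,z')\ge P(z)-P(z')$ removes a lower portion of the chord $X(z,p)$. The average cost of what remains is a continuous nonincreasing function of the cut. Therefore $k_z$ is the infimum over $z'$ of the corresponding cost curves, and inherits their quasiconcavity or monotonicity. By Lemma \ref{L:edge}, $k_z\ge P(z)$ on $[p^-,p^+]$.

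If $z$ is an atom of $\nu$, its buyers are distributed as $\mu|_{Q(z)}$, and $k_z(p)$ is their expected cost given $p$. Then (E2) forces $k_z(p)=P(z)$ almost surely. Away from the atoms, $p$ is almost surely a function of $z$. Every equilibrium is thus balanced, and we conclude by Proposition \ref{P:exist} and Theorem \ref{T:comparison}.
\end{proof}

\begin{example}[Assumption (A) alone does not give uniqueness]
Let $\mu$ be uniform on $[1,2]^2$ and $V=(1-z)^2/2$. Let
\[
c=N\big(\theta-\tfrac32+(1-z)(\rho-\tfrac32)\big)^2,
\]
which is constant on chords. Assign every type to an arbitrary contract $z^*$, and set $P(z)=\E_\mu c(\cdot,z^*)+\max_x[b(x,z)-b(x,z^*)]$. Then $P\le N/6+4$. The maximum is attained at $(1,1)$ or $(2,2)$, where $c\ge N/4$. For $N\ge48$, each $z^*$ therefore yields an equilibrium.
\end{example}

\section{Application: insurance with hidden risk and risk aversion}

\subsection{The model and its equilibrium}

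A buyer with expected loss $\theta$ and risk aversion $\rho$ insures a fraction $z\in[0,1]$ of her loss. Throughout this section $a=1-z$, and
\[
b=\theta z-\tfrac12\rho a^2,\qquad c=\theta z,\qquad X=[\lth,\uth]\times[\lr,\ur]\subset(0,\infty)^2 .
\]
These preferences arise from constant absolute risk aversion and normal losses. The marginal valuation is $p=\theta+a\rho$. Risk is nonincreasing along each chord, and a chord of positive length lies in $\partial X$ only if $z=1$, when $\theta$ is constant on it. So (A) holds, and Theorem \ref{T:comparison} applies to every positive continuous density.

Write $\delta=\ur-\lr$ and $\ell=\log f$. We consider two alternative hypotheses.
\begin{itemize}
\item[(I)] \emph{Adverse selection and moderate dispersion.} The density is $C^1$. For all $a\in(0,1)$ and $r\in[\lr,\ur)$, the function $p\mapsto\E[\theta\mid\theta+a\rho=p,\ \rho\ge r]$ is strictly increasing. Moreover,
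\begin{equation}\label{spread}
(1+\delta\|\ell_\theta\|_\infty)\,\ur\le2\lr .
\end{equation}
\item[(II)] \emph{Arbitrary dispersion.} The density is $C^2$, and
\[
\ell_{\theta\theta}\le0,\qquad\ell_{\rho\rho}\le0,\qquad\ell_{\theta\rho}\ge0,\qquad\ell_\rho\le\min\{0,\ell_\theta\}.
\]
\end{itemize}
Appendix \ref{A:verify} checks the monotonicity in (I) when $\delta\le\uth-\lth$ and either $\delta\|D\ell\|_\infty$ is below a universal constant, or $\rho$ is independent of $\theta$ and has a log-concave density. In particular, any positive $C^1$ density satisfies (I) once restricted to a sufficiently narrow range of risk aversions. Hypothesis (II) holds for the uniform density on any rectangle, and for a nonempty open set of $C^2$ densities on it.

Let $\hat\theta(z,p)$ and $\hat\rho(z,p)$ be the $f$-means of $\theta$ and $\rho$ on $X(z,p)$, and let $\sigma^2(z,p)$ be the variance of $\rho$ there.

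\begin{theorem}[Unique equilibrium in the insurance market]\label{T:insurance}
Assume {\rm(I)} or {\rm(II)}.

{\rm(a)} There is exactly one equilibrium $(P,\alpha)$, and it is balanced.

{\rm(b)} Let $f_1$ be a positive continuous density on $X$ such that $f/f_1$ is nondecreasing in $\theta$ and nonincreasing in $\rho$. Then every equilibrium price for $f_1$ is at most $P$, so every type is weakly worse off under $f$.

{\rm(c)} Under {\rm(I)} there is no bunching, and $\spt\nu=[\underline z,1]$ for some $\underline z\in(0,1)$. The price is $C^2$ on $(\underline z,1)$. For $z$ in this interval, a type in $\inte X$ chooses coverage at most $z$ if and only if $\theta+a\rho\le P'(z)$. Finally, $P(1)=P'(1-)=\uth$, and on $(\underline z,1)$
\begin{equation}\label{ode}
\Big(\hat\theta(z,P')-\frac Pz\Big)\big(P''+\hat\rho(z,P')\big)=(1-z)\,\sigma^2(z,P').
\end{equation}
\end{theorem}

Part (c) says that the assignment is nested. Part (b) is an exact counterpart, valid for all types, of the likelihood ratio comparison which \citet{FGM} obtain for small dispersion. It follows from (a) and Theorem \ref{T:comparison}. Under (II), part (a) follows from Theorem \ref{T:peaked}, whose hypotheses are verified in Appendix \ref{A:verify}. The next two subsections treat (I).

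\subsection{Properties of all equilibria}

Let $q(z)=P(z)/z$ be the unit price, and let $U_x=b(x,\cdot)-P$ be the objective of type $x$.

\begin{lemma}[A priori bounds]\label{L:apriori}
For any positive continuous density, every equilibrium has the following properties.

{\rm(a)} The unit price is strictly increasing, $P'(z-)\ge q(z)$, and $\spt\nu\subset[z_0,1]$ for some $z_0>0$ depending only on $X$.

{\rm(b)} $P'(1-)=\uth$, so $Q(1)\subset\{\theta=\uth\}$.

{\rm(c)} Let $z^*=\max\spt\nu$. If $z^*<1$, then $z^*$ is an atom, and no type other than $x^*=(\uth,\ur)$ has an optimal contract above $z^*$. If $z^*=1$, then $P(1)=\uth$ and
\begin{equation}\label{top}
\uth-q(z)\le\frac{\ur a^2}{2z}\qquad(0<z\le1).
\end{equation}
\end{lemma}

\begin{proof}
(a) By (E3), $q\le\uth$, and for a.e.\ $z$ some type with $\theta\ge q$ has $P'=\theta+a\rho$. Hence $zq'=P'-q\ge\lr a$. This gives the first two claims, together with
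\[
q(z)\le\uth-\lr\int_z^1\frac{1-s}{s}\,ds .
\]
Thus $q\to-\infty$ as $z\to0$. Since $P$ is Lipschitz, $P(0)<0$. But (E2) gives $P(z)\ge\lth z$ on $\spt\nu$, and the last claim follows.

(b) Let $p=P'(1-)$. It is the smallest risk in $Q(1)$, and $p\ge P(1)$ by (a). Convexity of $P+\ur V$ gives $P'\le p+\ur a$, so all types with $\theta-p>\ur-\rho$ choose $z=1$. If $p<\uth$, then $Q(1)$ has positive mass and mean risk above $P(1)$. This contradicts (E2).

(c) The function $U_{x^*}$ is concave and nondecreasing, so $\mathcal D(x^*)$ is an interval $[s,1]$. Every other type has a strictly lower marginal valuation on $[0,1)$, and so has no optimal contract above $s$. Types near $x^*$ therefore choose contracts near $s$, whence $s=z^*$. Applying (E2) to shrinking neighbourhoods of $z^*$ shows that $Q(z^*)$ contains a type with $\theta\le q(z^*)$.

If $z^*=1$, then (b) gives $P(1)=\uth$, and \eqref{top} restates $U_{x^*}(z)\le U_{x^*}(1)=0$. If $z^*<1$, then $q(z^*)<\uth$, so the type just found differs from $x^*$ and $U_{x^*}'(z^*-)>0$. By concavity $U'_{x^*}$ is bounded away from zero on $[0,z^*)$. All other types near $x^*$ then choose $z^*$.
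\end{proof}

\subsection{Nestedness and absence of bunching}\label{S:nested}

For $x\in X$ and $0<z<1$, the \emph{tail} of $x$ consists of the types
\[
x+t(-a,1),\qquad 0\le t\le L=\min\{\ur-\rho,\ (\theta-\lth)/a\}.
\]
Let $e(x,z)$ be the mean of $t$ on the tail with weight $f$, and $\tilde e(x,z)$ its mean with weight $tf$. Then $e\le\tilde e$. The mean risk on the tail is
\[
C(x,z)=\theta-a\,e(x,z).
\]
The next lemma prevents a buyer from being indifferent between two contracts.

\begin{lemma}[No upward jumps]\label{L:jump}
Let $f\in C^1$ satisfy \eqref{spread}, and consider an equilibrium in which \eqref{top} holds. Suppose $x\in\inte X$ and $z\in\mathcal D(x)\cap(0,1)$ satisfy
\begin{equation}\label{super}
q(z)\ge\theta-a\,\tilde e(x,z).
\end{equation}
Then $z=\max\mathcal D(x)$.
\end{lemma}

\begin{proof}
Otherwise $U_x$ has a local minimum at some $s\in(z,1)$.\emph{The price at $s$.} We claim
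\begin{equation}\label{sub}
q(s)\le\theta-(1-s)\,\tilde e(x,s).
\end{equation}
Being semiconcave, $U_x$ is differentiable at $s$, so $x\in X(s,P'(s))$. Fix $\eps>0$. The inequality $P''\le-\rho+\eps$ holds on a subset of positive measure of every neighbourhood of $s$. If not, $U_x$ would be strictly concave near $s$, because the singular part of $P''$ is nonnegative. Choose such points $s_j\to s$ at which Lemma \ref{L:price}(a) holds.

The weight $w_y$ at $s_j$ is proportional to $r\mapsto r+P''(s_j)$, and is restricted to an upper segment of the chord on which it is nonnegative. Its ratio to $r-\rho+\eps$ is nondecreasing. By (LR), $q(s_j)$ is at most the mean risk on $X(s_j,P'(s_j))$ with weight $(r-\rho+\eps)_+f$. This is also true when the segment is just the top of the chord. Letting $j\to\infty$ and then $\eps\to0$ proves \eqref{sub}.

\emph{The contradiction.} Define
\[
\psi(v)=v(1-v)\,\tilde e(x,v)-\tfrac12\rho(1-v)^2 .
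\]
Since $U_x(v)=v(\theta-q(v))-\frac12\rho(1-v)^2$, inequalities \eqref{super} and \eqref{sub} give
\begin{equation}\label{psi}
\psi(s)\le U_x(s)\le U_x(z)\le\psi(z).
\end{equation}
Let $\gamma=\delta\|\ell_\theta\|_\infty$, so $\gamma<1$ by \eqref{spread}. The function $\tilde e(x,\cdot)$ is locally Lipschitz, and $L$ is nondecreasing in $v$. Differentiating the weight, and taking covariances with weight $tf$, we find
\[
\partial_v\tilde e\ge\Cov(t,t\ell_\theta)=\E\big[(t-\tilde e)\,t\,\ell_\theta\big]\ge-\gamma\tilde e .
\]
It follows that $\tilde e/(1-v)$ is nondecreasing in $v$. For $v\in[z,s]$, \eqref{sub} and \eqref{top} therefore yield
\[
\frac{\tilde e(x,v)}{1-v}\le\frac{\tilde e(x,s)}{1-s}\le\frac{\uth-q(s)}{(1-s)^2}\le\frac{\ur}{2s}.
\]
Hence for a.e.\ $v\in[z,s]$,
\[
\psi'(v)>\rho(1-v)-v(1+\gamma)\tilde e\ge(1-v)\Big(\lr-\frac{(1+\gamma)\ur}2\Big)\ge0 .
\]
This contradicts \eqref{psi}.
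\end{proof}

\begin{proof}[Proof of Theorem \ref{T:insurance} under {\rm(I)}]
Fix any equilibrium. The monotonicity in (I) says that $C(x,z)$ is strictly increasing in $\theta$ on $\inte X$, and that $\hat\theta(z,p)$ is strictly increasing in $p$.

\emph{Step 1: an atom requires an upward jump.} Suppose $z$ is an atom. Then $0<z<1$ by Lemma \ref{L:apriori}. For $p\in[p^-,p^+]$ let $x(p)$ be the lower endpoint of $Q(z)\cap X(z,p)$, and let $\kappa(p)=C(x(p),z)=k_z(p)/z$. This function is continuous, since $Q(z)$ is a planar convex body. Lemma \ref{L:edge} gives $\kappa(p^\pm)\ge q(z)$, while (E2) gives $\kappa\le q(z)$ somewhere in $(p^-,p^+)$. So $\kappa$ attains its minimum at some $p^*\in(p^-,p^+)$, and $\kappa(p^*)\le q(z)$. As $e\le\tilde e$, the type $x=x(p^*)$ satisfies \eqref{super}.

If $x$ were the lower endpoint of the whole chord, we would have $\kappa\le\hat\theta(z,\cdot)$ with equality at $p^*$. Then $\kappa$ would be smaller to the left of $p^*$, which is impossible. Nor is $x$ the top of the chord, since $Q(z)$ has nonempty interior. Thus $x\in\inte X$.

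Because $P'(z-)<p^*<P'(z+)$, all types near $x$ strictly prefer $z$ to the other contracts in a fixed neighbourhood of $z$. The types just below $x$ on its chord do not demand $z$, so they choose outside this neighbourhood. In the limit we obtain $z'\in\mathcal D(x)$ with $z'\ne z$.

Suppose $z'<z$, and put $a'=1-(z+z')/2>a$. Since
\begin{equation}\label{line}
b(\cdot,z)-b(\cdot,z')=(z-z')(\theta+a'\rho),
\end{equation}
$x$ minimizes $\theta+a'\rho$ over $Q(z)$. For small $t>0$, the point $x+t(-a',1)$ therefore lies weakly below $x(p)$ on the chord with $p=p^*-t(a'-a)$. Hence
\[
\kappa(p)\le C\big(x+t(-a',1),z\big)<C\big(x+t(-a,1),z\big)\le C(x,z)=\kappa(p^*),
\]
a contradiction. So $z'>z$.

\emph{Step 2: uniqueness.} Step 1 excludes the case $z^*<1$ of Lemma \ref{L:apriori}(c). So $z^*=1$, $P(1)=\uth$, and \eqref{top} holds. Now Step 1 and Lemma \ref{L:jump} exclude all atoms. Every equilibrium is thus free of bunching, and (a) follows from Proposition \ref{P:exist} and Theorem \ref{T:comparison}.

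\emph{Step 3: demand is single-valued on $\inte X$.} Let $x\in\inte X$ and $z\in\mathcal D(x)$. For small $\eps>0$, \eqref{up} shows that $z$ is the only optimal contract of $x+\eps(-a,1)$. Thus $z\in\spt\nu$, and $0<z<1$ by Lemma \ref{L:apriori}.

Put $r=\rho+\eps$. The map $\Psi(\cdot,r)$ is Lipschitz, so it takes null sets to null sets of the horizontal line at height $r$. We can therefore find types $x_j=\Psi(y_j,r)\to x+\eps(-a,1)$ such that $r\in I(y_j)$ and Lemma \ref{L:price}(b) holds at $y_j$. Then $z_j=\zeta(y_j)\to z$. The weight $w_{y_j}$ is affine, nondecreasing, and nonnegative at $r$. So $(\rho'-r)_+/w_{y_j}(\rho')$ is nondecreasing in $\rho'$, and (LR) gives \eqref{super} for $(x_j,z_j)$. Letting $j\to\infty$ and then $\eps\to0$ gives \eqref{super} for $(x,z)$. By Lemma \ref{L:jump}, $\mathcal D(x)$ is a singleton $\{F(x)\}$. The function $F$ is continuous on $\inte X$.

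\emph{Step 4: nestedness.} Let $x\in\inte X$ and $z=F(x)$. The convex set $Q(z)$ is null and contains the tail of $x$, so it lies in a single chord. Hence $P$ is differentiable at $z$. It also follows that $F$, which is nondecreasing in $\theta$, is strictly increasing in $\theta$. By the intermediate value theorem, $F$ takes the value $z$ on every horizontal line passing close to $x$. So $F^{-1}(z)$ is open as well as closed in $X(z,P'(z))\cap\inte X$, and equals this set. By connectedness, $F<z$ on the left of the chord and $F>z$ on its right. The range of $F$ is an open interval with closure $\spt\nu$, so it has the form $(\underline z,1)$ with $\underline z>0$. On it $P$ is semiconvex and differentiable, hence $C^1$.

\emph{Step 5: the differential equation.} For $y\in G'((\underline z,1))$, the interval $I(y)$ is a whole chord meeting $\inte X$, on which $\theta=\hat\theta-a(\rho-\hat\rho)$. Since $w_y=1-(R-\rho)\zeta'$, Lemma \ref{L:price}(b) becomes
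\begin{equation}\label{zeta}
\zeta'=\frac{\hat\theta-q}{(\hat\theta-q)(R-\hat\rho)+a\sigma^2}.
\end{equation}
Here $\hat\theta\ge q$ by Lemma \ref{L:edge}, and $\sigma^2>0$. The right side is continuous, so $\zeta$ is $C^1$.

Suppose $\hat\theta=q$ at $z=\zeta(y_0)$. For $s<z$ we have $P'(s)\le P'(z)+\ur(z-s)$. As $\hat\theta$ is locally Lipschitz and increasing in $p$, this gives $\hat\theta(s,P'(s))-q(s)\le O(z-s)$. Then $0\le\zeta'\le O(z-\zeta)$ just to the left of $y_0$, and Gronwall's inequality makes $\zeta$ constant there. This contradicts the differentiability of $P$ at $z$. Hence $\zeta'>0$ and $P$ is $C^2$. Substituting $1/\zeta'=P''+R$ in \eqref{zeta} yields \eqref{ode}.
\end{proof}

\subsection{An example of bunching under competition}

If risk aversion is the same for everyone, Theorem \ref{T:equal} shows that almost every buyer pays her own cost, whatever the distribution of risks. No positive level of coverage is then an atom. This fails when risk aversion is hidden too.

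\begin{proposition}[Competition can force bunching]
On $X=[1,6]\times[1,4]$ there are smooth positive densities for which every equilibrium has an atom in $(0,1)$.
\end{proposition}

\begin{proof}
Let $A=[1.9,2.1]\times[1,1.1]$ and $B=[1,1.1]\times[3.9,4]$. Take any smooth positive density giving mass at least $\frac12-\eps$ to each. Suppose some equilibrium has no atom in $(0,1)$. By Lemma \ref{L:apriori}, it has no atom at all and \eqref{top} holds.

A type choosing $z\ge\frac12$ has $\theta+2\ge P'(z-)\ge q(z)\ge5$. So the types in $A\cup B$ choose $z<\frac12$. On $[0,\frac12]$, every type in $B$ has a strictly higher marginal valuation than every type in $A$. Hence there is $\hat z$ such that $A$ chooses in $[0,\hat z]$ and $B$ in $[\hat z,1]$.

Apply (E2) to each of these two intervals. Since $q$ is increasing,
\[
\frac{\int_{z\le\hat z}\theta z\,d\alpha}{\int_{z\le\hat z}z\,d\alpha}\le q(\hat z)\le\frac{\int_{z\ge\hat z}\theta z\,d\alpha}{\int_{z\ge\hat z}z\,d\alpha}.
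\]
As $\hat z$ is not an atom, the left side is at least $1.9-O(\eps/z_0)$ and the right side is at most $1.1+O(\eps/z_0)$. Since $z_0$ depends only on $X$, this is impossible for small $\eps$.
\end{proof}

\section{Conclusion}

With private values, the uniqueness of competitive allocations comes from surplus maximization. With common values and the preferences considered here, a maximum principle for the zero profit condition can take its place. Under (A), it leaves cross-subsidies within bunches as the only possible source of multiplicity. Excluding them gives uniqueness for one-dimensional contracts with the cost curves of Theorem \ref{T:peaked}, and for insurance under (I) or (II).

Three questions are left open. For $m=n+1\ge3$ we prove uniqueness only among balanced equilibria, and we give no condition ensuring that one exists. For $m>n+1$ the types who share a marginal valuation are no longer totally ordered, and our argument does not apply. Finally, we do not determine whether the insurance equilibrium is unique for densities which force bunching.

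\appendix

\section{Proof of existence}\label{A:exist}

\begin{proof}[Proof of Proposition \ref{P:exist}]
We smooth the buyers' choices with logit noise. Let $dz$ denote normalized Lebesgue measure on $Z$. Given $\eps>0$ and $u\in C(X)$, define
\begin{gather*}
S_\eps(z)=\eps\log\int e^{(b-u)/\eps}d\mu,\qquad P_\eps(z)=\int c\,e^{(b-u-S_\eps)/\eps}d\mu,\\
\mathcal Tu(x)=\eps\log\int e^{(b-P_\eps)/\eps}dz .
\end{gather*}
The map $\mathcal T$ is continuous. Its values obey uniform and Lipschitz bounds independent of $u$ and $\eps$. By Schauder's theorem it has a fixed point $u_\eps$. The measure $\alpha_\eps=e^{(b-u_\eps-P_\eps)/\eps}d\mu\,dz$ has marginals $\mu$ and $e^{(S_\eps-P_\eps)/\eps}dz$, and $\E_{\alpha_\eps}[c\mid z]=P_\eps$.

Along a sequence $\eps\to0$ we have $u_\eps\to u$ uniformly and $\alpha_\eps\to\alpha$ weakly. Since $\spt\mu=X$, the functions $S_\eps$ converge uniformly to $P(z)=\max_{x\in X}[b(x,z)-u(x)]$.

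On a ball of radius $\eps^2$, both $S_\eps$ and $P_\eps$ vary by $o(1)$, uniformly in the centre. Such a ball meets $Z$ in measure at least a constant times $\eps^{2n}$, and the second marginal has mass one. Hence $P_\eps\ge P-o(1)$ uniformly. For each $\eta>0$, the two density formulas now show that the sets $\{b-u-P<-\eta\}$ and $\{|P_\eps-P|>\eta\}$ have $\alpha_\eps$-measure tending to zero. Since $u\ge b-P$ everywhere, this gives (E1) and (E2).

Finally, $P_\eps(z)$ is an average of $c(\cdot,z)$ against measures which concentrate on the maximizers of $b(\cdot,z)-u$. These maximizers belong to $Q(z)$, so $P_\eps\ge P-o(1)$ gives (E3).
\end{proof}

\section{Verification of the conditions on densities}\label{A:verify}

Fix $0<z<1$, and use the notation of Section \ref{S:nested}. For $L>0$, let $g$ be the probability density of $t$ on $[0,L]$ induced by $f$. The function $e$ is piecewise $C^1$ in $x$, and the two pieces are separated by the chord through $(\lth,\ur)$. For $i\in\{\theta,\rho\}$,
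\begin{equation}\label{de}
e_i=\Cov(t,\ell_i)+g(L)(L-e)L_i,
\end{equation}
where $(aL_\theta,L_\rho)$ equals $(1,0)$ or $(0,-1)$. Differentiating along the chord gives
\begin{equation}\label{mrl}
e_\rho-ae_\theta=g(0)e-1 .
\end{equation}

\paragraph{Sufficient conditions for the monotonicity in (I).}
Assume $\delta\le\uth-\lth$. Suppose first that $\eta=\delta\|D\ell\|_\infty$ is small. In \eqref{de}, the covariance is $O(\eta)$ and $g(L)(L-e)=\frac12+O(\eta)$. So $C_\theta=1-ae_\theta\ge\frac12-O(\eta)$. On the edge $\theta=\uth$ we have $L_\rho=-1$, and so $C_\rho=a(\frac12+O(\eta))$. The conditional mean in (I) is the value of $C$ at a point which, as $p$ increases, moves right along $\rho=r$ and then up this edge. It is therefore strictly increasing.

Suppose instead that $f=f_0(\theta)h(\rho)$ with $h$ log-concave. The conditional density of $\theta$ is proportional to $f_0(\theta)h((p-\theta)/a)$ on
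\[
\big[\max\{\lth,p-a\ur\},\ \min\{\uth,p-ar\}\big].
\]
This weight is log-supermodular in $(\theta,p)$. Both endpoints are nondecreasing in $p$, and at each $p$ at least one is strictly increasing, because $a\delta<\uth-\lth$. So the mean is strictly increasing.

\paragraph{Hypothesis (II) implies those of Theorem \ref{T:peaked}.}
Cost curves vanish at $z=0$ and equal $p$ at $z=1$. Let $0<z<1$. Under (II), $\ell_\theta$ is nondecreasing along tails and $\ell_\rho$ is nonincreasing. So \eqref{de} gives $e_\theta\ge0\ge e_\rho$. Also $g$ is nonincreasing, because $\ell_\rho-a\ell_\theta\le0$. A density bounded by $g(0)$ on $[0,\infty)$ has mean at least $1/(2g(0))$, so \eqref{mrl} gives $ae_\theta-e_\rho\le\frac12$. Since $C_\theta=1-ae_\theta$ and $C_\rho=-ae_\rho$, we obtain
\[
C_\theta\ge\tfrac12,\qquad0\le C_\rho\le\tfrac a2\,C_\theta .
\]
For any $z'\in[0,1]$ we have $a'=1-(z+z')/2\ge a/2$. Thus $C$ is nondecreasing in each of the directions $(1,0)$, $(0,1)$ and $(a',-1)$.

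A cost curve is $z$ times the value of $C$ at the lowest admissible point of $X(z,p)$. By \eqref{line}, the risk aversion of this point is
\[
\max\Big\{\lr,\ \frac{p-\uth}a,\ \frac{p-\mathrm{const}}{a-a'}\Big\},
\]
with the last term absent if $z'=z$. If $z'\le z$, then as $p$ increases the point moves only in the three directions above, and the curve is nondecreasing. If $z'>z$, the last term has the largest slope. The point then moves first in the directions $(1,0)$ and $(0,1)$, and afterwards in the direction $(-a',1)$. The curve is nondecreasing and then nonincreasing. In both cases it is quasiconcave.

\end{document}
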